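# Long-run behavior of the stabilized Lagrange–Newton method on perturbed degenerate problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilized Lagrange–Newton method converges quadratically to a degenerate solution $z^*$ of an equality constrained problem when it is started near a primal-dual pair satisfying the second-order sufficient condition. This paper studies the method, from such starting points, when the data carry a fixed smooth error of size $\epsilon$ whose constraint part lies outside the range of the constraint Jacobian. After $O(\log\log(1/\epsilon))$ iterations, the multipliers begin to travel along a ray. Provided that none of them lands close to a critical multiplier, they step over every critical multiplier on the ray, and the residual stagnates at order $\epsilon$ for at least order $\epsilon^{-1/4}$ iterations. If a reduced Hessian of the constraints is nonsingular, the primal iterates stay within $O(\epsilon)$ of $z^*$ for at least order $1/\epsilon$ iterations, although every feasible point of the perturbed problem is at least order $\sqrt\epsilon$ away. Under a further definiteness condition they stay there forever and converge to an infeasible point, even when the perturbed problem has regular minimizers nearby. The proviso holds with high probability if the stabilization parameter is slightly randomized. For the unmodified method, it holds on an open set of starting points for almost every perturbation.

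**Key words.** nonlinear programming, degeneracy, stabilized SQP, critical multipliers, data errors

**AMS subject classifications.** 90C30, 90C31, 90C55, 65K05

## 1. Introduction

We are concerned with the equality constrained problem

$$\min_z\ \phi(z)\qquad\text{subject to } h(z)=0, \tag{1.1}$$

where $\phi:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^p$, near a solution $z^*$ at which the constraint gradients are linearly dependent. Such a dependence is easily destroyed by rounding or measurement of the data. The problem that reaches the solver is then

$$\min_z\ \phi_\epsilon(z)=\phi(z)+\epsilon\psi(z)\qquad\text{subject to } h_\epsilon(z)=h(z)+\epsilon g(z)=0, \tag{1.2}$$

where $\epsilon>0$ is small. Its Lagrangian and its Karush–Kuhn–Tucker (KKT) residual are

$$\mathcal L_\epsilon(z,\gamma)=\phi_\epsilon(z)+\gamma^Th_\epsilon(z),\qquad \eta_\epsilon(z,\gamma)=\|\nabla_z\mathcal L_\epsilon(z,\gamma)\|_1+\|h_\epsilon(z)\|_1 .$$

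Algorithm SLN of Wright [14] takes the steps defined by

$$\begin{bmatrix}\nabla^2_{zz}\mathcal L_\epsilon(z,\gamma)&\nabla h_\epsilon(z)\\-\nabla h_\epsilon(z)^T&\mu I\end{bmatrix}\begin{bmatrix}\Delta z\\ \Delta\gamma\end{bmatrix}=\begin{bmatrix}-\nabla_z\mathcal L_\epsilon(z,\gamma)\\ h_\epsilon(z)\end{bmatrix} \tag{1.3}$$

with $\mu=\eta_\epsilon(z,\gamma)$. For $\epsilon=0$, it converges quadratically under a second-order sufficient condition alone.

The paper [14] closes with an experiment in which errors of size $10^{-12}$ are introduced into a single step. When the residual is of the same size, two multipliers move by about $0.33$, yet the residual stays small [14, Table 6.2]. A few such steps could carry the multipliers out of the region in which the second-order condition holds. This prompts our question: *if the error is part of the data and the iteration is allowed to continue, where does Algorithm SLN go?*

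One would expect it to move on to a solution of (1.2). For typical errors, bounded multipliers of (1.2) can accumulate only at the *critical* multipliers of (1.1), those at which the reduced Hessian is singular, and critical multipliers are known to attract Newton-type methods. We show that the method can instead step over them and remain near the solution of the unperturbed problem.

Let $v$ be the projection of $g(z^*)$ onto the null space of $\nabla h(z^*)$. We assume that $v\ne0$ and set $B=\sum_iv_i\nabla^2h_i(z^*)$. The method is started near a solution pair of (1.1) that satisfies the second-order sufficient condition. After a short quadratic phase, its multipliers follow a ray with direction $v$. We call a run *clear* if none of them lands close to one of the finitely many critical multipliers on this ray. For clear runs and small $\epsilon$, we prove the following.

1. For at least order $\epsilon^{-1/4}$ iterations, the residual has exact order $\epsilon$, the multiplier steps have length of order one, and $\|z^k-z^*\|=O(\epsilon(1+k))$ (Theorem 4.1).
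2. If $B$ is nonsingular as a quadratic form on the null space of $\nabla h(z^*)^T$, this behavior lasts for at least order $1/\epsilon$ iterations, and $\|z^k-z^*\|=O(\epsilon)$ uniformly (Theorem 4.1).
3. If $B$ is invertible and $\nabla h(z^*)^TB^{-1}\nabla h(z^*)$ is positive definite on the range of $\nabla h(z^*)^T$, the $O(\epsilon)$ error bound holds forever. The primal iterates converge to an infeasible stationary point of $\|h_\epsilon\|^2$, which may be a saddle point or a maximizer (Theorem 5.1).

Every feasible point of (1.2) lies at a distance of at least order $\sqrt\epsilon$ from $z^*$. In case 3, therefore, the method never solves (1.2). Yet it recovers $z^*$ more accurately than an exact solution of (1.2) would, and it needs no stopping rule, no rank estimate, and no knowledge of $\epsilon$ to do so.

Theorem 3.5 gives three situations in which runs are clear. All runs are clear if the quadratic form in item 2 is positive semidefinite. Runs are clear with high probability if $\mu$ is multiplied by independent random factors, whose spread may be arbitrarily small. For the unmodified algorithm and almost every perturbation, there is a ball of starting points, of radius proportional to $\epsilon$, whose runs are clear.

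Section 2 states the assumptions and rescales the step. Section 3 treats the quadratic phase and the passage through the critical multipliers. Sections 4 and 5 contain the long-run results. Section 6 identifies solutions of (1.2) that the method passes by, shows that the rule $\mu=\eta_\epsilon^\sigma$ with $\sigma<1$ can lose the $O(\epsilon)$ bound, and gives examples.

### 1.1. Previous work

The stabilized step is due to Wright [12]. The hypotheses for its local convergence were weakened by Hager [5], Fischer [4], and Fernández and Solodov [3]. For equality constraints, Izmailov and Solodov [10] showed that a noncritical multiplier suffices. Wu, Wang, and Hu [15] recently analyzed the primal rate. All of these results need a starting point near a KKT pair of the problem being solved, and the neighborhoods we start from need not contain any KKT pair of (1.2). The finite-precision analysis of [12], used in [14, section 6], bounds the effect of errors on a step taken near a multiplier that satisfies the second-order condition. For fixed data errors, we follow the iterates after they have left every such neighborhood.

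Izmailov [6] and Izmailov, Kurennoy, and Solodov [8] showed that noncritical multipliers survive only special perturbations, whereas critical ones can survive large classes of them. Proposition 6.1 is an elementary instance of their observation. Attraction of stabilized methods to critical multipliers for exact data is studied in [9, 7]. Long sequences of short stabilized steps are reported by Izmailov and Uskov [11].

Two other lines of work are close to our conclusions. For infeasible convex problems, the multipliers of the augmented Lagrangian method diverge while the constraint violation approaches its least value; see Chiche and Gilbert [1] and Dai and Zhang [2]. Here the problem may be feasible and regular, and the reduced Hessian may change inertia along the run. Zeng [16] proved that Newton's method with a truncated singular value decomposition recovers semiregular nonisolated solutions to the accuracy of the data. His iteration must be given the rank of the unperturbed Jacobian, whereas (1.3) uses no rank information. We know of no earlier long-run analysis of (1.3) on perturbed degenerate problems.

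## 2. Assumptions, notation, and preliminary results

### 2.1. The problem and its perturbation

We place $z^*$ at the origin and write

$$J=\nabla h(0)\in\mathbb R^{n\times p},\qquad \mathcal N=\ker J,\qquad \mathcal S=\{\gamma\mid\nabla\phi(0)+J\gamma=0\},\qquad H(\gamma)=\nabla^2_{zz}\mathcal L_0(0,\gamma).$$

Let $P$ be the orthogonal projector onto $\mathcal N$, and let the columns $Z_i$ of $Z$ form a basis of $\ker J^T$. The critical multipliers form the closed set

$$\mathcal C=\{\gamma\in\mathcal S\mid Z^TH(\gamma)Z\text{ is singular}\}.$$

An empty matrix is regarded as positive definite.

**Assumption 1.** *The functions $\phi,\psi,h,g$ have Lipschitz continuous second derivatives near $0$, and $h(0)=0$. The matrix $Z^TH(\gamma)Z$ is positive definite for all $\gamma$ in a nonempty compact set $\mathcal V\subset\mathcal S$.*

**Assumption 2.** *The vector $v=Pg(0)$ is nonzero.*

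Both assumptions are in force throughout. When $\mathcal N\neq\{0\}$, the second excludes only a proper subspace of values of $g(0)$. By rescaling $\epsilon$, $\psi$, and $g$, we arrange that $\|v\|_1=1$. We define

$$a=\nabla\psi(0),\qquad b=g(0)-v\in\mathcal N^\perp,\qquad E=\nabla g(0),\qquad B=\sum_{i=1}^pv_i\nabla^2h_i(0),$$

and we let $x_b$ be the least-norm solution of $J^Tx=-b$. We also fix a compact neighborhood $\mathcal W$ of $\mathcal V$ in $\mathcal S$ on which $Z^TH(\gamma)Z$ remains positive definite.

A *run* is a sequence generated in exact arithmetic by the full steps (1.3), with

$$\mu_k=\kappa_k\,\eta_\epsilon(z^k,\gamma^k),\qquad \kappa_k\in[1/2,2]. \tag{2.1}$$

It ends if the residual vanishes or the step is undefined. Algorithm SLN is the case $\kappa_k\equiv1$.

Unmarked norms are Euclidean. Positive constants $c$ and $C$, and those hidden in $O(\cdot)$, may depend on the problem functions but not on $\epsilon$, $k$, or the run.

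We often use the following consequence of the Neumann series. Suppose that $\mathcal M$ is invertible, that $e$ is affine, and that $\|\mathcal M^{-1}e(\xi)\|\le c_0+\frac12\|\xi\|$ for all $\xi$, in some norm. Then $\mathcal M\xi=f+e(\xi)$ has a unique solution, whose norm is at most $2(\|\mathcal M^{-1}f\|+c_0)$.

### 2.2. The step in scaled variables

Every primal-dual point can be written uniquely as

$$z=\epsilon x,\qquad \gamma=\hat\gamma+\epsilon y,\qquad \hat\gamma\in\mathcal S,\quad y\in\mathcal N^\perp .$$

We call $(\hat\gamma,x,y)$ its *state* and mark the next iterate with a plus sign. We set

$$\tau=\epsilon/\mu,\qquad q=\hat\gamma^+-\hat\gamma,\qquad W=\nabla^2_{zz}\mathcal L_\epsilon(z,\gamma),\qquad G=(\nabla h_\epsilon(z)-J)/\epsilon,$$

so that $\Delta\gamma=q+\epsilon(y^+-y)$.

**Lemma 2.1.** *For $z$ near $0$ and $\mu>0$, the system (1.3) is equivalent to*

$$Wx^++Jy^++G\Delta\gamma=-a-E\gamma+r_1, \tag{2.2a}$$

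$$J^Tx^+-\mu(y^+-y)=-b-(I-P)(r_2+\epsilon G^Tx^+), \tag{2.2b}$$

$$q=\tau v+\tau P(r_2+\epsilon G^Tx^+), \tag{2.2c}$$

*where $r_1$ and $r_2$ depend only on the current point, and*

$$\begin{gathered}\|r_1\|\le C\epsilon(1+\|\gamma\|)\|x\|^2,\qquad \|r_2\|\le C\epsilon\|x\|^2,\qquad \|G\|\le C(1+\|x\|),\\ \|Gv-Ev-Bx\|\le C\epsilon(1+\|x\|)^2,\qquad \|W-H(\gamma)\|\le C\epsilon(1+\|\gamma\|)(1+\|x\|).\end{gathered} \tag{2.3}$$

*Proof.* Define $r_1$ and $r_2$ by

$$\nabla_z\mathcal L_\epsilon(z,\gamma)-Wz=\epsilon(Jy+a+E\gamma-r_1),\qquad h_\epsilon(z)-\nabla h_\epsilon(z)^Tz=\epsilon(v+b+r_2).$$

Since $\nabla_z\mathcal L_\epsilon(0,\gamma)=\epsilon(Jy+a+E\gamma)$ and $h_\epsilon(0)=\epsilon(v+b)$, Taylor's theorem gives (2.3). Because $Jq=0$, the first block row of (1.3), divided by $\epsilon$, is (2.2a). The second block row reads

$$\Delta\gamma=\tau\,(v+b+J^Tx^++r_2+\epsilon G^Tx^+). \tag{2.4}$$

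Its components in $\mathcal N^\perp$ and $\mathcal N$ are (2.2b) and (2.2c). ∎

The same expansions give

$$h_\epsilon(z)/\epsilon=v+(b+J^Tx)+O\big(\epsilon(1+\|x\|)^2\big). \tag{2.5}$$

Since $b+J^Tx$ is orthogonal to $v$, we have

$$\|h_\epsilon(z)\|\ge\epsilon\|v\|/2\qquad\text{whenever }\epsilon(1+\|x\|)^2\text{ is small enough.} \tag{2.6}$$

In particular, *every feasible point of (1.2) satisfies $\|z\|\ge c\sqrt\epsilon$.* Under (2.1), the bound (2.6) also gives $\tau\le\bar\tau:=4/\|v\|$.

Put $R=1+\|(x,y)\|$. For $\gamma$ in a bounded set, we have

$$\eta_\epsilon(z,\gamma)/\epsilon=m(\hat\gamma,x,y)+O(\epsilon R^2), \tag{2.7}$$

where

$$m(\hat\gamma,x,y)=\|H(\hat\gamma)x+Jy+a+E\hat\gamma\|_1+\|v+b+J^Tx\|_1\ \ge\ \|v\| .$$

### 2.3. Linear algebra along the ray

For a symmetric matrix $F$, define the operator $\mathcal K(F)$ on $\mathbb R^n\times\mathcal N^\perp$ by

$$\mathcal K(F)(x,y)=(Fx+Jy,\ J^Tx).$$

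It is invertible exactly when $Z^TFZ$ is.

Given $\gamma^*\in\mathcal W$, let $H_t=H(\gamma^*+tv)=H(\gamma^*)+tB$. We choose $Z$ so that

$$Z^TH(\gamma^*)Z=I,\qquad Z^TBZ=\operatorname{diag}(\beta_i). \tag{2.8}$$

The ray $\{\gamma^*+tv\mid t\ge0\}$ then meets $\mathcal C$ exactly at the values $t=-1/\beta_i$ with $\beta_i<0$. We define

$$w=-\sum_{i:\,\beta_i=0}Z_iZ_i^T(Ev+Bx_b). \tag{2.9}$$

For $t\ge1$, let $\omega=1$ if $Z^TBZ$ is nonsingular and $\omega=t$ otherwise. We use the norm

$$|(x,y)|_t=\|x\|/\omega+\|J^Tx\|+\|y\|/(t\omega),$$

which is nonincreasing in $t$.

**Lemma 2.2.** *There are constants $T_0\ge1$ and $C_0$ such that, for all $\gamma^*\in\mathcal W$ and $t\ge T_0$, the operator $\mathcal K(H_t)$ is invertible and*

$$\big|\mathcal K(H_t)^{-1}(f+Bx',s)\big|_t\le C_0\big(\|f\|/t+\|s\|+|(x',0)|_t/t\big) \tag{2.10}$$

*for all $f,x'\in\mathbb R^n$ and $s\in\mathcal N^\perp$. Moreover, the first component $X(t)$ of $-\mathcal K(H_t)^{-1}(a+E(\gamma^*+tv),\,b)$ satisfies $\|X(t)-tw\|\le C_0$.*

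*Proof.* The number of nonzero $\beta_i$ does not depend on $\gamma^*$. By compactness of $\mathcal W$, these eigenvalues are bounded away from zero, and $Z$ and its pseudoinverse are bounded. For large $t$ we therefore have

$$|1+\beta_it|^{-1}\le C\omega/t,\qquad |\beta_i|\,|1+\beta_it|^{-1}\le2/t .$$

Let $\mathcal K(H_t)(x,y)=(f+Bx',s)$. Write $x=x_\perp+Z\xi$ and $x'=x'_\perp+Z\xi'$, with $x_\perp$ and $x'_\perp$ in the range of $J$. Then $\|x_\perp\|\le C\|s\|$, $\|x'_\perp\|\le C\|J^Tx'\|$, and

$$(1+\beta_it)\xi_i=Z_i^T(f+Bx'_\perp-H_tx_\perp)+\beta_i\xi'_i .$$

This gives the required bound on $\|x\|/\omega$. The other two terms of the norm are bounded by means of $J^Tx=s$ and $\|y\|\le C(\|f\|+\|x'\|+t\|x\|)$.

Finally, $X(t)=x_b+Z\xi$, where

$$(1+\beta_it)\xi_i=-Z_i^T\big(a+E\gamma^*+H(\gamma^*)x_b\big)-tZ_i^T(Ev+Bx_b).$$

The last claim follows from (2.9). ∎

We now fix $T=\max(T_0,4C_0\bar\tau)$. All critical multipliers on the rays under consideration have $t<T$.

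## 3. Passage through the critical multipliers

### 3.1. The quadratic phase

The first result is a perturbed version of [14, Theorem 4.2].

**Lemma 3.1.** *There are constants $\delta_0>0$ and $M_0\ge2+\|x_b\|$ such that the following holds for all small $\epsilon$. Every run with*

$$\operatorname{dist}\big((z^0,\gamma^0),\{0\}\times\mathcal V\big)\le\delta_0 \tag{3.1}$$

*reaches a first index $\ell$ with $R_\ell\le M_0$. This index satisfies $\ell\le1+\log_2\log_2(1/\epsilon)$, and $\hat\gamma^\ell\in\mathcal W$.*

*Proof.* Suppose that $\hat\gamma\in\mathcal W$ and $\epsilon R\le\delta_1$, where $\delta_1$ is small. The inverse of $\mathcal K(H(\hat\gamma))$ is uniformly bounded and $m\ge\|v\|$, so $cR\le m\le CR$. By (2.7), $\tau=O(1/R)$ and $\mu=O(\epsilon R)$. Substituting (2.2c) into (2.2a) and using (2.3), we obtain

$$\mathcal K(H(\hat\gamma))(x^+,y^+)=e(x^+,y^+),$$

where $e$ is affine and $\|e(\xi)\|\le C(1+\epsilon R^2+\epsilon R\|\xi\|)$. For small $\delta_1$, the step is thus well defined. Using (2.2c) again, we find $C_1\ge1$ such that

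$$R^+\le C_1(1+\epsilon R^2),\qquad \|q\|\le C_1(1/R+\epsilon R). \tag{3.2}$$

Take $\delta_1\le1/(4C_1)$, $M_0\ge4C_1$, and $\epsilon+\delta_0\le\delta_1$. Then $R^+\le R/2$ as long as $R>M_0$. Summing the bounds on $\|q\|$ as two geometric series, we see that $\hat\gamma$ moves by at most $2C_1(1/M_0+\epsilon+\delta_0)$ up to index $\ell$. For large $M_0$ and small $\delta_0$, it remains in $\mathcal W$ by induction.

For $j\le\ell-2$ we have $R_{j+1}>4C_1$, so (3.2) gives $\epsilon R_j^2\ge1$. The numbers $\rho_j=2C_1\epsilon R_j$ then satisfy $\rho_{j+1}\le\rho_j^2$ and $\rho_j\ge\sqrt\epsilon$. Since $\rho_0\le1/2$, we conclude that $\sqrt\epsilon\le2^{-2^{\ell-2}}$ if $\ell\ge2$. This is the stated bound. ∎

From now on all runs start as in (3.1), and *we renumber the iterates so that $\ell=0$.* The *entry state* $(\gamma^*,x^0,y^0)$, where $\gamma^*:=\hat\gamma^0$, lies in a fixed compact set. We measure progress along the ray by

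$$t_k=\tau_0+\dots+\tau_{k-1},\qquad t_0=0 .$$

**Definition.** Given $\delta>0$, a run is *$\delta$-clear* if $\operatorname{dist}(\hat\gamma^k,\mathcal C)\ge\delta$ for each of its iterates with $k\ge0$ and $t_k<T$.

### 3.2. The limit recursion

Letting $\epsilon\to0$ in (2.2) and (2.7) leads to the recursion

$$\begin{gathered}\hat\gamma^k=\gamma^*+t_kv,\qquad m_k=m(\hat\gamma^k,x^k,y^k),\qquad \tau_k=1/(\kappa_km_k),\qquad t_{k+1}=t_k+\tau_k,\\ \mathcal K(H_{t_k})(x^{k+1},y^{k+1})=-\big(a+E\hat\gamma^{k+1}+\tau_kBx^k,\ b\big).\end{gathered} \tag{3.3}$$

We call an orbit of (3.3) *resonant* if some $\hat\gamma^k$ belongs to $\mathcal C$. A nonresonant orbit is defined for all $k$. Substituting (3.3) into the definition of $m$ gives

$$m_{k+1}=1+\tau_k\|B(x^{k+1}-x^k)\|_1. \tag{3.4}$$

Near a critical multiplier $x^k$ may become large, which shortens the steps $\tau_k$. The orbit could conceivably be brought to rest in this way. The next lemma, on which the rest of the paper depends, rules this out.

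**Lemma 3.2.** *Every nonresonant orbit of (3.3) with $\gamma^*\in\mathcal W$ satisfies $t_k\to\infty$.*

*Proof.* Suppose that $t_k\uparrow\bar t<\infty$, so that $\tau_k\to0$. For $k\ge1$ we can write $x^k=x_b+Z\xi^k$. Fix $i$, and put

$$s_k=1+\beta_it_k\ne0,\qquad \vartheta_k=-\beta_i\tau_k/s_k,\qquad \chi_k=s_k\xi^k_i .$$

Multiplying the first block row of (3.3) by $Z_i^T$ gives $s_k\xi_i^{k+1}=\vartheta_k\chi_k+f_k$, where

$$f_k=-Z_i^T(a+E\hat\gamma^{k+1}+H_{t_{k+1}}x_b)$$

is bounded. Since $s_{k+1}=(1-\vartheta_k)s_k$, we have

$$\chi_{k+1}=(1-\vartheta_k)(\vartheta_k\chi_k+f_k). \tag{3.5}$$

If $1+\beta_i\bar t\neq0$, then $\tau_k/s_k\to0$ and $\vartheta_k\to0$. If $1+\beta_i\bar t=0$, then $\beta_i<0$ and $s_k=|\beta_i|(\bar t-t_k)\ge|\beta_i|\tau_k$, so $0<\vartheta_k\le1$. In both cases $\tau_k/s_k$ is bounded, and $|\vartheta_k(1-\vartheta_k)|\le1/4$ for large $k$. By (3.5), $\chi_k$ is bounded, and hence so is

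$$\tau_k(\xi^{k+1}_i-\xi^k_i)=(\tau_k/s_k)\big((\vartheta_k-1)\chi_k+f_k\big).$$

This holds for every $i$, so $m_k$ is bounded by (3.4). That contradicts $\tau_k\to0$. ∎

**Lemma 3.3.** *Consider a sequence of runs with $\epsilon_j\to0$ whose entry states converge and whose factors $\kappa_k$ converge for each $k$. The orbit of (3.3) with the limiting data is nonresonant if and only if, for some $\delta>0$, all but finitely many of the runs are $\delta$-clear. In that case, for each $k$, the $k$th state exists for large $j$, and this state and $t_k$ converge to those of the orbit.*

*Proof.* Suppose that the $k$th states converge to a state with $\hat\gamma^k\notin\mathcal C$. By (2.3) and (2.7), the coefficients of the linear system (2.2) in $(x^+,y^+,q)$ converge. The limiting system consists of $q=\tau_kv$ and the linear system in (3.3), and it is nonsingular. Hence the next states exist and converge. By induction, convergence holds up to and including the first index at which the orbit meets $\mathcal C$.

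If there is such an index, it has $t_k<T$. For any given $\delta$, only finitely many runs can then be $\delta$-clear.

If there is none, Lemma 3.2 provides $L$ with $t_L>T$. The first $L$ multipliers of the orbit lie at a positive distance from $\mathcal C$, so the runs are eventually $\delta$-clear for some $\delta>0$. ∎

**Lemma 3.4.** *For each $\delta>0$ there is $L$ such that, for all small $\epsilon$, every $\delta$-clear run reaches a first index $k_T\le L$ with $t_{k_T}\ge T$. For $0\le k\le k_T$, it satisfies*

$$R_k\le L,\qquad \tau_k\le\bar\tau,\qquad \eta_\epsilon(z^k,\gamma^k)=O(\epsilon),\qquad \hat\gamma^k=\gamma^*+t_kv+O(\epsilon),$$

*with constants that depend on $\delta$.*

*Proof.* If the claims about $k_T$ and $R_k$ were false, there would be $\delta$-clear runs with $\epsilon_j\le1/j$ that violate them for $L=j$. Along a diagonal subsequence, the entry states and the factors converge. By Lemma 3.3 the limit orbit is nonresonant, and by Lemma 3.2 it passes $T$ after finitely many steps. Convergence of these finitely many states gives a contradiction. The remaining claims follow from (2.6), (2.2c), and (2.7). ∎

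### 3.3. Clear runs

**Theorem 3.5.** *Suppose that Assumptions 1 and 2 hold.*

(i) *If $Z^TBZ$ is positive semidefinite, there is $\delta>0$ such that every run is $\delta$-clear when $\epsilon$ is small.*

(ii) *Let the factors $\kappa_k$ be independent, with a common distribution on $[1/2,2]$ that has no atoms. For each $\alpha>0$ there are $\delta,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and every starting point satisfying (3.1), the run is $\delta$-clear with probability at least $1-\alpha$.*

(iii) *Let $\kappa_k\equiv1$. Fix $v$, and let $\gamma^*\in\mathcal V$ satisfy $\gamma^*+kv\notin\mathcal C$ for $k=1,2,\dots$. If $(a,b,E)$ lies outside a certain set of Lebesgue measure zero, there are $\delta,c>0$ such that, for small $\epsilon$, every run that starts within $c\epsilon$ of $(\epsilon x_b,\gamma^*)$ is $\delta$-clear.*

The condition on $\gamma^*$ in (iii) removes only a discrete set from each line parallel to $v$.

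*Proof.* (i) No orbit of (3.3) is resonant. If there were runs with $\epsilon_j\le1/j$ that are not $(1/j)$-clear, a subsequence would contradict Lemma 3.3.

(ii) The entry index is a stopping time, so we may condition on the entry state. If the claim fails, there are $\epsilon_j\le1/j$ and convergent entry states from which the run fails to be $(1/j)$-clear with probability greater than $\alpha$.

Drive all these runs with the same factors. In the limit orbit, $t_{k+1}=t_k+1/(\kappa_km_k)$, where $t_k$ and $m_k$ are determined by the earlier factors. Since the ray contains only finitely many critical multipliers, the orbit is almost surely nonresonant. By Lemma 3.3, almost surely run $j$ is $(1/j)$-clear for all large $j$. The failure probabilities tend to zero by dominated convergence, a contradiction.

(iii) Consider the orbit with entry state $(\gamma^*,x_b,0)$. It has $J^Tx^j=-b$ for all $j\ge0$, so

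$$m_j=1+\|H_{t_j}x^j+Jy^j+a+E\hat\gamma^j\|_1 .$$

Fix $k$. For each $j<k$, replace this norm by a signed sum of the components, with a fixed choice of signs. The first $k$ steps then define rational functions of $(a,b,E)$. All of them are defined at $(a,b,E)=0$, where $x^j=0$, $y^j=0$, and $t_j=j$. By the hypothesis on $\gamma^*$, the rational function $\det(Z^TH_{t_k}Z)$ is nonzero there, so its zero set has measure zero.

An orbit that first meets $\mathcal C$ at index $k$ has its data in one of these zero sets, and there are countably many choices of $k$ and of signs. The orbit is therefore nonresonant for almost every $(a,b,E)$. For such data, if the claim failed with $\delta=c=1/j$ and $\epsilon_j\le1/j$ for every $j$, the offending runs would contradict Lemma 3.3. ∎

## 4. Stagnation of the iterates

We now follow a clear run for a number of iterations that grows as $\epsilon\to0$.

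**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, and let $\delta>0$. There are positive constants $c$, $C$, and $\epsilon_0$ such that, for $\epsilon\le\epsilon_0$, every $\delta$-clear run is defined for $0\le k\le c\,\epsilon^{-1/4}$ and satisfies, in this range,*

$$c\epsilon\le\|h_\epsilon(z^k)\|\le\eta_\epsilon(z^k,\gamma^k)\le C\epsilon,\qquad ck\le t_k\le Ck, \tag{4.1a}$$

$$\|z^k-\epsilon t_kw\|\le C\epsilon,\qquad \|\gamma^k-\gamma^*-t_kv\|\le C\epsilon(1+k)^3, \tag{4.1b}$$

*where $w$ is given by (2.9). If $Z^TBZ$ is nonsingular, then $w=0$, the conclusions hold for $0\le k\le c/\epsilon$, and $(1+k)^3$ can be replaced by $1+k$.*

*Proof.* Lemma 3.4 and (2.6) cover the indices $k\le k_T$. For $k\ge k_T$ we drop the index, write $t=t_k$ and $\theta=\epsilon t\omega^2$, and consider the bounds

$$|(x,y)|_t\le M,\qquad \|\hat\gamma-\gamma^*-tv\|\le M'\theta,\qquad \eta_\epsilon(z,\gamma)\le M''\epsilon\omega. \tag{4.2}$$

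They hold at $k_T$ if $M$, $M'$, and $M''$ are large enough. We show that they are preserved by each step taken with $\theta\le\theta_0$. We choose $M$ first, then $M'$ and $M''$, and $\theta_0$ last. Constants written $C_M$ may depend on $M$, and those written $C'$ may depend on $M$, $M'$, and $M''$.

Assume (4.2), with $\theta_0$ small. Then $\|x\|\le M\omega$ and $\|y\|\le Mt\omega$, so

$$\|\gamma-\gamma^*-tv\|\le(M+M')\theta\le1. \tag{4.3}$$

It follows that $1+\|\gamma\|\le Ct$. From (2.3) and (2.6), we obtain

$$\|W-H_t\|\le C'\theta,\qquad \|G\|\le C_M\omega,\qquad \tau\le\bar\tau .$$

After $q$ is eliminated, (2.2) becomes

$$\mathcal K(H_t)(x^+,y^+)=-\big(a+E(\gamma^*+tv),\,b\big)-\tau(Ev+Bx,\,0)+(e_1,e_2), \tag{4.4}$$

where

$$\begin{aligned}e_1={}&(H_t-W)x^+-E(\gamma-\gamma^*-tv)+r_1-\tau(Gv-Ev-Bx)\\&-\tau GP(r_2+\epsilon G^Tx^+)-\epsilon G(y^+-y),\\ e_2={}&\mu(y^+-y)-(I-P)(r_2+\epsilon G^Tx^+).\end{aligned}$$

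Let $\varrho=|(x^+,y^+)|_t$. The six terms of $e_1$ are bounded, in order, by $C'(1+\varrho)$ times

$$\theta\omega,\quad\theta,\quad\theta,\quad\epsilon\omega^2,\quad\epsilon\omega^3,\quad\theta .$$

The two terms of $e_2$ are bounded by $C'(1+\varrho)$ times $\theta$ and $\epsilon\omega^2$. Since $1\le\omega\le t$, we have

$$\|e_1\|/t+\|e_2\|\le C'\theta(1+\varrho). \tag{4.5}$$

By (2.10), the system (4.4) has a unique solution when $\theta_0$ is small, and

$$\varrho\le C_2+C_0\bar\tau M/t+C'\theta(1+\varrho),$$

where $C_2$ is independent of $M$, $M'$, and $M''$. The second term is at most $M/4$, by the choice of $T$. If $M\ge\max(1,4C_2)$ and $C'\theta_0\le1/4$, we obtain $\varrho\le M$. As the norm is nonincreasing in $t$, the first bound in (4.2) is preserved.

Equation (2.2c) now gives $\|q-\tau v\|\le C_M\epsilon\tau\omega^2$, while $\theta$ increases by at least $\epsilon\tau\omega^2$. The second bound is therefore preserved if $M'\ge C_M$.

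For the third bound, (2.4) and (2.5) give $\|\Delta\gamma\|\le C_M$ and $\|h_\epsilon(z^+)\|\le C_M\epsilon$. The first block row of (1.3) gives

$$\nabla_z\mathcal L_\epsilon(z^+,\gamma^+)=\big(\nabla h_\epsilon(z^+)-\nabla h_\epsilon(z)\big)\Delta\gamma+O(t\|\Delta z\|^2).$$

Since $t\|\Delta z\|\le2M\theta$, we conclude that

$$\eta_\epsilon(z^+,\gamma^+)\le C_M\,\epsilon\,(1+\|x^+-x\|). \tag{4.6}$$

The right-hand side is at most $M''\epsilon\omega$ if $M''\ge C_M(1+2M)$. This completes the induction.

We now impose the stronger requirement $\theta\omega\le\theta_0$. Because $t_k\le\bar\tau k$, it is met for $k\le c\epsilon^{-1/4}$ when $\omega=t$, and for $k\le c/\epsilon$ when $\omega=1$. Applying (2.10) to the last two terms of (4.4), we find

$$\|x^+-X(t)\|\le C'\omega(1/t+\theta)=O(1).$$

By Lemma 2.2, $x^k=t_kw+O(1)$ throughout the range. Together with (4.3), this proves (4.1b).

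It also shows that $\|x^{k+1}-x^k\|=O(1)$, so (4.6) gives $\eta_\epsilon(z^k,\gamma^k)=O(\epsilon)$. Hence $\tau_k$ is bounded away from zero. With (2.6), this proves (4.1a). ∎

## 5. Convergence to an infeasible point

When $t_k$ reaches order $1/\epsilon$, the term $\mu(y^+-y)$ in (2.2b) can no longer be treated as a small error. Under the following condition, it has a favorable sign.

**Assumption 3.** *The matrix $B$ is invertible, and $A=J^TB^{-1}J$ is positive definite on $\mathcal N^\perp$.*

The assumption holds, for example, if $B$ is positive definite, or if $J=0$ and $B$ is any invertible matrix. It implies that $\mathcal K(B)$, and hence $Z^TBZ$, is invertible.

**Theorem 5.1.** *Suppose that Assumptions 1, 2, and 3 hold, and let $\delta>0$. For all small $\epsilon$, there is a point $\bar z=O(\epsilon)$, determined by the constraints alone, such that*

$$\nabla h_\epsilon(\bar z)h_\epsilon(\bar z)=0,\qquad h_\epsilon(\bar z)=\epsilon v+O(\epsilon^2), \tag{5.1}$$

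*and every $\delta$-clear run is infinite and satisfies*

$$\|z^k\|\le C\epsilon\quad\text{and}\quad\|h_\epsilon(z^k)\|\ge c\epsilon\qquad\text{for all }k\ge0, \tag{5.2}$$

$$z^k\to\bar z,\qquad t_k\to\infty,\qquad \gamma^k/t_k\to h_\epsilon(\bar z)/\epsilon. \tag{5.3}$$

*If $Z^TBZ$ has a negative eigenvalue, then $\bar z$ is not a local minimizer of $\|h_\epsilon\|$.*

*Proof.* We begin with a linear estimate. Let $\lambda>0$ and $u,s\in\mathcal N^\perp$, and consider the following system in $(x',u')\in\mathbb R^n\times\mathcal N^\perp$:

$$Bx'+Ju'=f,\qquad J^Tx'-\lambda(u'-u)=s. \tag{5.4}$$

Eliminating $x'$ gives $(A+\lambda I)u'=\lambda u+J^TB^{-1}f-s$. Let $\alpha_0>0$ be a lower bound for the eigenvalues of $A$ on $\mathcal N^\perp$, and put $\pi=\alpha_0/(\alpha_0+\lambda)$. Then (5.4) has a unique solution, and

$$\|u'\|\le(1-\pi)\|u\|+\pi C_3(\|f\|+\|s\|),\qquad \|x'\|\le C_3(\|u'\|+\|f\|), \tag{5.5}$$

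with $C_3$ independent of $\lambda$.

*Boundedness.* At the last index covered by Theorem 4.1, we have $t\ge c/\epsilon$. By (4.2), the bounds

$$\|y\|\le N_1t,\qquad\|x\|\le N_2,\qquad\|\hat\gamma-\gamma^*-tv\|\le N_3\epsilon t \tag{5.6}$$

hold there whenever $N_1,N_2\ge M$ and $N_3\ge M'$. We show that they persist.

They imply that $\tau\le\bar\tau$, $\gamma/t=v+O(\epsilon)$, and $W/t=B+O(\epsilon)$. Eliminate $q$ from (2.2a) and divide by $t$. Together with (2.2b), the result has the form (5.4), with

$$x'=x^+,\qquad u'=y^+/t,\qquad u=y/t,\qquad\lambda=\mu t,\qquad f=-Ev+e_1,\qquad s=-b+e_2 .$$

Here $e_1$ and $e_2$ are affine in $(x',u')$, and

$$\|e_1\|+\|e_2\|\le C'\epsilon(1+\|x'\|+\|u'\|),$$

where $C'$ depends on $N_1$, $N_2$, and $N_3$. By (5.5), for small $\epsilon$ the step is well defined and $(x',u')$ is bounded uniformly in $\lambda$. Hence $\|e_1\|+\|e_2\|\le1$ for small $\epsilon$.

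Put $D=\|Ev\|+\|b\|+1$, and choose $N_1\ge C_3D$ and $N_2\ge C_3(N_1+D)$. Then (5.5) preserves the first two bounds in (5.6). By (2.2c), $\|q-\tau v\|\le N_3\epsilon\tau$ if $N_3$ is large in terms of $N_2$, so the third is preserved too.

The run is therefore infinite, and (5.2) follows from (5.6) and (2.6). By (2.4), the steps $\Delta\gamma$ are bounded. If $t_k$ were bounded, the iterates and hence $\mu_k$ would be bounded, and $\tau_k$ would not tend to zero. Thus $t_k\to\infty$, and $t_{k+1}/t_k\to1$.

*The point $\bar z$.* For $(x,u)\in\mathbb R^n\times\mathcal N^\perp$, consider the equations

$$\epsilon^{-1}\nabla h_\epsilon(\epsilon x)\big(\epsilon^{-1}Ph_\epsilon(\epsilon x)+\epsilon u\big)=0,\qquad \epsilon^{-1}(I-P)h_\epsilon(\epsilon x)=\epsilon u .$$

By (2.3) and (2.5), they read $\mathcal K(B)(x,u)=-(Ev,b)+O(\epsilon)$. The remainder is continuous, and the estimate is uniform on bounded sets. Brouwer's theorem provides a solution $(\bar x,\bar u)=O(1)$, and $\bar z=\epsilon\bar x$ satisfies (5.1).

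The Hessian of $\frac12\|h_\epsilon\|^2$ at $\bar z$, restricted to $\ker J^T$, is $\epsilon Z^TBZ+O(\epsilon^2)$. This proves the last claim of the theorem.

*Convergence.* Put $\bar v=h_\epsilon(\bar z)/\epsilon$, and write

$$z^k=\bar z+\epsilon\xi^k,\qquad\gamma^k=t_k\bar v+\nu^k+\epsilon\zeta^k,\qquad\nu^k\in\mathcal N,\quad\zeta^k\in\mathcal N^\perp .$$

By (5.6), the number

$$\Lambda=\limsup_k\|\xi^k\|+\limsup_k\|\zeta^k\|/t_k$$

is finite. We expand (1.3) about $\bar z$, as in Lemma 2.1, using $\nabla h_\epsilon(\bar z)\bar v=0$ and $\nabla h_\epsilon(\bar z)=J+O(\epsilon)$. The second block row, divided by $\epsilon$, gives

$$(\nu^+-\nu)/\tau+\mu(\zeta^+-\zeta)=J^T\xi^++O\big(\epsilon(\|\xi\|+\|\xi^+\|)\big). \tag{5.7}$$

The first block row, divided by $\epsilon t$, gives

$$B\xi^++J\zeta^+/t=O\Big(\epsilon\big(\|\xi\|+\|\xi^+\|+\|\zeta^+\|/t\big)+\|\nu^+\|/t+1/(\epsilon t)\Big). \tag{5.8}$$

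Now fix $\epsilon$ and let $k\to\infty$. Multiplying the $\mathcal N$-component of (5.7) by $\tau$ and summing, we find that $\limsup\|\nu^k\|/t_k\le C\epsilon\Lambda$. Hence (5.8) and the $\mathcal N^\perp$-component of (5.7) form a system (5.4), with $\lambda_k=\mu_kt_k$ and

$$\limsup_k\,(\|f_k\|+\|s_k\|)\le C\epsilon\Lambda .$$

By (5.5),

$$\|\zeta^{k+1}\|/t_{k+1}\le(1-\pi_k)\|\zeta^k\|/t_k+\pi_k\big(C\epsilon\Lambda+o(1)\big).$$

We have $\sum_k\pi_k=\infty$, because $1/\lambda_k=\tau_k/(\epsilon t_k)\ge\epsilon^{-1}\log(t_{k+1}/t_k)$. It follows that $\limsup\|\zeta^k\|/t_k\le C\epsilon\Lambda$. The second inequality in (5.5) then gives $\limsup\|\xi^k\|\le C\epsilon\Lambda$.

Thus $\Lambda\le C\epsilon\Lambda$, with $C$ independent of $\epsilon$. For small $\epsilon$ this forces $\Lambda=0$, which proves (5.3). ∎

## 6. Discussion

The stagnation described above does not require (1.2) to be infeasible or degenerate. The critical multipliers that a clear run steps over can be limits of multipliers of regular minimizers. The next result is a bifurcation argument of the kind that underlies [6, 8].

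**Proposition 6.1.** *Suppose that Assumptions 1 and 2 hold, that $\dim\mathcal N=1$, and that $\gamma^*\in\mathcal W$. Suppose that the smallest $\beta_i$ in (2.8), say $\beta_1$, is negative and simple. Put $t^c=-1/\beta_1$ and $d=\sqrt{2t^c}\,\|v\|Z_1$. Then, for small $\epsilon$, problem (1.2) has two KKT pairs*

$$\big(\pm\sqrt\epsilon\,d+O(\epsilon),\ \ \gamma^*+t^cv+O(\sqrt\epsilon)\big)$$

*at which the constraint gradients are independent and the second-order sufficient condition holds.*

*Proof.* Set $z=\sqrt\epsilon\,x$ and $\gamma=\gamma^*+tv+\sqrt\epsilon\,y$, with $y\in\mathcal N^\perp$. On bounded sets, the map

$$\big(\nabla_z\mathcal L_\epsilon/\sqrt\epsilon,\ \ (I-P)h_\epsilon/\sqrt\epsilon,\ \ v^Th_\epsilon/\epsilon\big)$$

differs by $O(\sqrt\epsilon)$ in the $C^1$ norm from

$$\big(H_tx+Jy,\ \ J^Tx,\ \ \|v\|^2+\tfrac12x^TBx\big).$$

The latter map has zeros with $x=\pm d$ and $t=t^c$. A null vector of its Jacobian at either zero satisfies

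$$H_{t^c}x'+Jy'\pm t'Bd=0,\qquad J^Tx'=0,\qquad d^TBx'=0 .$$

Multiplying the first equation by $d^T$ gives $t'=0$. Then $x'$ is a multiple of $d$, so $x'=0$ and $y'=0$. Both zeros therefore persist as nonsingular zeros, which implies independence of the constraint gradients.

The tangent spaces of the feasible set at these points converge to $\{x'\mid J^Tx'=0,\ d^TBx'=0\}$. This space is spanned by the $Z_i$ with $i\ne1$, and $H_{t^c}$ is positive definite on it. ∎

For exact data, the rule $\mu=\eta^\sigma$ with $0<\sigma<1$ also gives superlinear convergence; see [13]. It shortens the multiplier steps and might seem safer in the presence of errors. However, short steps cannot carry the multiplier over a critical value, and the $O(\epsilon)$ bound is lost.

**Proposition 6.2.** *Suppose that Assumptions 1 and 2 hold. Let $\gamma^*\in\mathcal V$ and $\gamma^c=\gamma^*+t^cv\in\mathcal C$, with $t^c>0$. Suppose that $(a+E\gamma^c,b)$ is not in the range of $\mathcal K(H(\gamma^c))$, as is the case for almost every $a$. Replace (2.1) by $\mu_k=\eta_\epsilon(z^k,\gamma^k)^\sigma$, where $0<\sigma<1$. Then for each $M$ there is $C$ such that, for small $\epsilon$, any iteration started within $M\epsilon$ of $(0,\gamma^*)$ either breaks down or produces $\|z^k\|>M\epsilon$ within $C\epsilon^{\sigma-1}$ steps.*

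*Proof.* Count $t_k$ from the starting point, and suppose that the iterates exist and satisfy $\|x^k\|\le M$. By (2.6), $\tau_k=O(\epsilon^{1-\sigma})$, and by (2.4), $\Delta\gamma^k=O(\tau_k)$. While $t_k\le t^c$, the multipliers are thus bounded, and (2.2a) bounds $y^{k+1}$. By (2.7) the residual is $O(\epsilon)$, so $\tau_k\ge c\epsilon^{1-\sigma}$.

Within $C\epsilon^{\sigma-1}$ steps we therefore reach an index with $t_k\le t^c<t_{k+1}$. By (2.2c), $\gamma^k=\gamma^c+O(\epsilon^{1-\sigma})$ at this index. If this occurred for arbitrarily small $\epsilon$, we could pass to a limit in (2.2a) and (2.2b), in which $\mu\to0$ and $\Delta\gamma\to0$. The limit would solve $\mathcal K(H(\gamma^c))(x,y)=-(a+E\gamma^c,b)$, a contradiction. ∎

Three examples illustrate the theorems. The first is the eigenvalue problem on a small sphere,

$$\min\ \tfrac12z^TQz\qquad\text{subject to }\ \epsilon-\tfrac12\|z\|^2=0,$$

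with $Q$ positive definite and $\mathcal V=\{0\}$. Here $J=0$, $v=1$, $B=-I$, and $\mathcal C$ is the spectrum of $Q$. By Theorem 5.1, the multiplier of a clear run passes every eigenvalue and tends to infinity, while $z^k$ converges to the center of the sphere. For $n=1$, by contrast, the unstabilized step is Heron's square root iteration. From a fixed $z^0\ne0$, it attains any fixed relative accuracy in $O(\log(1/\epsilon))$ steps.

The second example is a split equality whose two copies have been perturbed. Take $n=2$, $\phi=\frac12\|z\|^2$, $\psi=0$, $h=(z_1,-z_1)$, and $g=\frac12(1+z_2)(1,1)$. Then $B=0$, every run is clear, and $w=(0,-1/2)$. The linear growth of the error allowed by (4.1b) therefore does occur. The perturbed problem is a strictly convex quadratic program that the unstabilized method solves in one step, whereas Algorithm SLN stagnates for at least $c\epsilon^{-1/4}$ steps.

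The third example is the equality constrained subproblem of the complementarity problem in [14, section 6], with $\phi=z_2$, $h=(-z_1,\,z_1z_2,\,1-z_2^2)$, and $z^*=(0,1)$. Here $\ker J^T=\{0\}$. Under Assumption 2, every run is clear and stays within $O(\epsilon)$ of $z^*$ for at least $c/\epsilon$ iterations. For Algorithm SLN, (3.4) gives $\tau_k=1$ for $k\ge2$. The limiting multiplier step is therefore $\pm(1/2,1/2,0)$, which has the direction and the order of magnitude seen in the last line of [14, Table 6.2].

Framework INEQ of [14] is not itself trapped by this behavior. Its equality constrained phase demands a superlinear decrease of the residual, and by (4.1a) that test fails as soon as stagnation begins. The iterate that the framework then discards is within $O(\epsilon)$ of $z^*$.

Some matters are not settled here. We do not claim that the lengths $\epsilon^{-1/4}$ and $\epsilon^{-1}$ in Theorem 4.1 are the best possible. When the ray contains critical multipliers, we have not proved that the unmodified algorithm gives clear runs from most points of the fixed neighborhood (3.1); our proof of that statement uses the random factors. Finally, errors that are drawn afresh at every iteration are not covered, since Lemma 3.2 relies on the multiplier moving in one direction.
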